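\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\risk}{\mathcal{R}_N}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the Prediction Risk Bound for\\
Bayesian Compressed Mixed-Effects Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The compressed mixed-effects (CME) model of Sarkar, Khare and Srivastava uses
random projections to shrink the covariance parameter of a linear mixed model.
Their main theorem asserts that its posterior prediction risk vanishes, and
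their argument relies on block matrix inversion and a covering of the
parameter space. We give a proof from two elementary observations. One matrix
dominates all the working covariances, and a translation of the global scale
bounds the shrinkage bias for every data set. The proof needs weaker growth
conditions and no bound on the true fixed effects. The printed theorem requires
two corrections, an additive term of order $p/N$ and a bound on the true random
effects variance, and we show by example that it is false without them.
\end{abstract}

\noindent Keywords: half-Cauchy prior; Loewner order; mixed model; prediction
risk; random projection

\section{Introduction}

\subsection{Setup}

Mixed-effects models describe responses that are grouped by subject. Suppose
that subject $i$ contributes $m_i$ responses $y_i$, with design matrices
$X_i\in\RR^{m_i\times p}$ and $Z_i\in\RR^{m_i\times q}$, and write
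$N=\sum_{i=1}^n m_i$ and $m_{\max}=\max_i m_i$. After the random effects are
integrated out, the data follow
\begin{equation}\label{eq:true}
y_i=X_i\beta_0+\epsilon_{0i},\qquad
\epsilon_{0i}\sim\Ncal(0,\tau_0^2V_{0i}),\qquad
V_{0i}=I_{m_i}+Z_i\Sigma_0Z_i^\T,
\end{equation}
independently for $i=1,\dots,n$. Stacking the subjects gives
$y=X\beta_0+\epsilon_0$, with $V_0=\diag(V_{01},\dots,V_{0n})$.

When $q$ is large, sampling a $q\times q$ covariance matrix is expensive.
Sarkar, Khare and Srivastava (2025), henceforth SKS, instead fit a proxy for
$\Sigma_0$ indexed by a small matrix $\Gamma$. Their Theorem 3.1 bounds the
resulting error in estimating $X\beta_0$. The difficulty is that both $\Gamma$
and the amount of shrinkage are drawn from the posterior, so both depend on the
noise.

\subsection{Prior Literature on Mixed Models}

Fan and Li (2012) and Li, Cai and Li (2022) study penalized estimators built on
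a proxy covariance chosen in advance. The latter authors compare their proxy
with the true covariance in the Loewner order. We use a comparison of this kind
to handle a whole family of proxies at once.

The closest work is the proof in the supplement of SKS, which is the only
earlier proof of the theorem known to us. It has six lemmas. It applies the
Woodbury identity, passes to the singular vectors of $X$, and inverts a block
matrix. The dependence on $\Gamma$ is then controlled by a Lipschitz estimate,
a net with $\lceil 2bk\log N\rceil^{k^2}$ points, a union bound over chi-square
tails, and moments of $\max_i\|Z_i\|$. It also uses moments of the condition
number of $X$, for which see P.~Sarkar, Khare and Srivastava (2026). From SKS
we keep the split into a bias term and a noise term, and the idea of bounding
the noise term uniformly in $\Gamma$. The model has since been extended to
tensor covariates (CoMET, 2026). We know that paper only through its abstract
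and make no comparison with its proofs.

\subsection{Prior Literature on Shrinkage Priors}

Heavy-tailed scale priors are known to leave large signals almost unshrunk
(Carvalho, Polson and Scott, 2010). For normal means, Polson and Scott (2012)
and Maruyama and Matsuda (2024) study the risk of the Bayes estimator under a
half-Cauchy global scale. That estimator averages over the scale before the loss
is computed, whereas the risk of SKS averages the loss itself. We therefore need
a posterior second moment of the shrinkage. We obtain it from a translation and
Jensen's inequality, a device related to the use of translated heavy-tailed
priors in exponential weighting (Dalalyan and Tsybakov, 2008).

\subsection{Our Contributions}

Our proof works directly with the normal equations and has two lemmas. First,
all working covariances lie between $I$ and a single matrix $I+H$ that is
independent of $X$. This removes $\Gamma$ by a deterministic inequality, and
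only the trace and rank of $H$ enter the result. No block inversion, Lipschitz
estimate, net or union bound is needed. Second, comparing the posterior density
of the global scale at $\delta$ and at $\delta+s$ bounds the bias term whatever
the value of $y$. The only results we import are standard bounds on the extreme
singular values of a Gaussian matrix.

\section{The Compressed Mixed-Effects Model}

Let $k_1,k_2\le q$. Draw $S\in\RR^{k_1\times q}$ and $R\in\RR^{k_2\times q}$
independently of each other and of the data, with independent $\Ncal(0,1/k_1)$
and $\Ncal(0,1/k_2)$ entries. For $\Gamma\in\RR^{k_1\times k_2}$, the working
model with known error variance is
\begin{equation}\label{eq:work}
y\sim\Ncal(X\beta,\tau_0^2C),\qquad C=\diag(C_1,\dots,C_n),\qquad
C_i=I_{m_i}+Z_iS^\T\Gamma RR^\T\Gamma^\T SZ_i^\T .
\end{equation}
The prior is $\beta\sim\Ncal(0,\tau_0^2\delta^2\Lambda)$ given
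$\phi=(\Gamma,\Lambda,\delta)$, where
$\Lambda=\diag(\lambda_1^2,\dots,\lambda_p^2)$. The global scale $\delta$ is
standard half-Cauchy and independent of $(\Gamma,\Lambda)$. The prior on
$(\Gamma,\Lambda)$ will matter only through its support.

Given $\phi$, the posterior mean of $\beta$ is
\begin{equation}\label{eq:mean}
\bar\beta=\{X^\T C^{-1}X+(\delta^2\Lambda)^{-1}\}^{-1}X^\T C^{-1}y .
\end{equation}
The prediction risk is
\[
\risk=N^{-1}\,\EE\,\EE_{\phi\mid y}\|X\bar\beta-X\beta_0\|^2 .
\]
Here $\EE_{\phi\mid y}$ is the posterior expectation in the working model, and
$\EE$ averages over $(R,S,Z,X)$ and over $y$ from \eqref{eq:true}.

\section{Theoretical Properties}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for
the Frobenius norm, $s_{\min}$ for the smallest singular value, and $\preceq$
for the Loewner order. The assumptions are those of SKS. The first three concern
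the working model.
\begin{enumerate}[label=(A\arabic*)]
\item The error variance $\tau_0^2$ is known, and $\lambda_j^2\in[a,1/a]$ for
all $j$, where $a\in(0,1]$ is a constant.
\item For some $k$, the ratios $k_1/k$ and $k_2/k$ lie between positive
constants.
\item The prior on $\Gamma$ is supported on $\{\|\Gamma\|\le b\}$, where $b$ is
a constant.
\end{enumerate}
The fourth concerns the covariates. To state it, put
$\rho=\sigma_Z^2(q^3+m_{\max})/k^2$.
\begin{enumerate}[label=(A\arabic*),resume]
\item The entries of $X$ are independent $\Ncal(0,\sigma_X^2)$ with $\sigma_X$
constant, and $X$ is independent of $(Z,\epsilon_0)$. The entries of
$Z_1,\dots,Z_n$ are independent $\Ncal(0,\sigma_Z^2)$, and $n\rho^2=O(1)$.
\end{enumerate}
Theorem 3.1 of SKS also assumes
\begin{equation}\label{eq:growth}
p=o(N),\qquad k^2\log k=o(p),\qquad k^2\log\log N=o(p),\qquad
\|\beta_0\|^2=o(N).
\end{equation}
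The arguments of its three $O(\cdot)$ terms equal $n\rho^4$, $n\rho^3$ and
$n\rho^2$ up to constant factors. With $\kappa(X)$ the condition number of $X$,
its conclusion thus reads
\begin{equation}\label{eq:sks}
\risk\le\EE\{\kappa^4(X)\}\bigg[\frac{2\|\beta_0\|^2}{N}O(n\rho^4)
+\frac{4\tau_0^2}{a^4}\bigg\{\frac{N-p}{N\log N}O(n\rho^3)
+\frac{p+4e^{-p/8}}{N}O(n\rho^2)\bigg\}\bigg]=o(1).
\end{equation}

This statement needs two corrections, and Proposition~\ref{prop:nec} shows that
neither can be avoided. First, the last factor must be $O(1+n\rho^2)$, because
the printed bound tends to zero with $\sigma_Z$ and the risk does not. The
missing term is present in Section A.2 of SKS until the last line. Second,
$\Sigma_0$ must be restricted. The argument of SKS treats $\epsilon_0$ as
$\Ncal(0,\tau_0^2I)$, which is the case $\Sigma_0=0$. The relevant quantity is
\[
\nu=\sigma_Z^2\tr\Sigma_0,
\]
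since each coordinate of $\epsilon_0$ has variance $\tau_0^2(1+\nu)$.

\begin{theorem}\label{thm:main}
Assume (A1)--(A4), $2\le p=o(N)$ and $k^2=O(p)$. The following bounds hold
uniformly in $\beta_0\in\RR^p$.
\begin{enumerate}[label=(\roman*)]
\item If $\nu=O(1)$, then $\risk=O(p/N+N^{-1/6})=o(1)$.
\item If $\tr\Sigma_0=O(q^2/k)$, as is the case when $\|\Sigma_0\|=O(1)$, then
\[
\risk=O\big(p/N+n\rho^3N^{-1/9}\big)=o(1).
\]
\end{enumerate}
If $\delta$ is instead fixed at a positive value, which may depend on $N,p,q$,
then the $O(\cdot)$ bounds hold with the additional term
$\|\beta_0\|^2/(N^2\delta^4)$.
\end{theorem}

Section~\ref{sec:proofs} of the supplement contains the proof. The conditions
\eqref{eq:growth} imply our growth conditions for large $N$. Moreover,
$\kappa(X)\ge1$ and $N^{-1/9}=o(1/\log N)$. Hence part (ii) gives
\eqref{eq:sks} with its last factor corrected, and gives \eqref{eq:sks} exactly
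as printed whenever $n\rho^2$ is bounded away from zero. Part (i) gives
\eqref{eq:sks} with its three factors read as $O(1)$, which is what (A4) says
about them. Its hypothesis is the weakest possible condition on $\nu$ alone:
along any sequence $\nu\to\infty$, the risk can stay away from zero.

The last sentence of the theorem is included because SKS remark that $\delta$
may depend on the dimensions. Under \eqref{eq:growth}, the additional term is
$O(\|\beta_0\|^2/N)=o(1)$ if $\delta^{-4}=O(N)$, and it is $o(p/N)$ if
$\delta^{-4}=O(p)$. A fixed $\delta$ cannot be arbitrary, because
$\bar\beta\to0$ as $\delta\to0$ whatever the value of $\beta_0$. The
half-Cauchy prior needs no such condition.

\section{Discussion}

The proof uses the restriction on $\sigma_Z$ only in its final arithmetic.
Inequality \eqref{eq:master} below holds without it. It shows, for example,
that the risk vanishes if $\sigma_Z^2q^2/k$ and $\nu$ are bounded and
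$p+nk=o(N)$. Like the theorem of SKS, our result is confined to $p=o(N)$ and to
local scales in a compact interval. It makes no use of sparsity and does not
address $p>N$.

\appendix
\bigskip
\begin{center}
\Large\textbf{Supplementary Material}
\end{center}

\section{Theoretical Properties of the Prediction Risk}\label{sec:proofs}

Throughout, $N$ is large, and $\lesssim$ hides factors that depend only on
$\tau_0$ and the constants in the hypotheses. Note that $k\lesssim q$ by (A2).

\subsection{Proof of Theorem \ref{thm:main}}

Put $G=X^\T C^{-1}X$ and $u=(\delta^2\Lambda)^{-1}\bar\beta$. By
\eqref{eq:mean}, $G(\bar\beta-\beta_0)=X^\T C^{-1}\epsilon_0-u$. Therefore
\begin{equation}\label{eq:split}
\|X\bar\beta-X\beta_0\|^2\le\frac{2\|X\|^2}{s_{\min}^2(G)}\,(T_1+T_2),\qquad
T_1=\|u\|^2,\quad T_2=\|X^\T C^{-1}\epsilon_0\|^2 .
\end{equation}
Define the following functions of $(R,S,Z)$:
\[
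H=b^2\|R\|^2\diag\big(Z_iS^\T SZ_i^\T\big)_{i=1}^n,\quad
B=I-(I+H)^{-1},\quad t=\frac{\tr H}{N},\quad v=\frac{\tr(V_0-I)}{N}.
\]
Let the rows of $Q$ be orthonormal eigenvectors of $H$ for its
$\lceil N/2\rceil$ smallest eigenvalues. Inserting Lemmas~\ref{lem:T1} and
\ref{lem:T2} into \eqref{eq:split} gives
\[
\EE_{\phi\mid y}\|X\bar\beta-X\beta_0\|^2\lesssim
\frac{(1+t)^2\|X\|^2}{s_{\min}^4(QX)}
\Big\{p(1+\|X\|^2)+\|X^\T\epsilon_0\|^2
+\|B^{1/2}X\|^2\,\epsilon_0^\T B\epsilon_0\Big\}.
\]
The posterior no longer appears on the right, and it remains to take
expectations.

We first average over $X$, which is independent of $(R,S,Z,\epsilon_0)$. Given
these variables, $QX$ is a $\lceil N/2\rceil\times p$ matrix of independent
$\Ncal(0,\sigma_X^2)$ entries. By the Gaussian estimates \eqref{eq:G1} and
\eqref{eq:G2}, and since $\|B\|\le1$, the conditional $L^3$ norms of $\|X\|^2$,
of $s_{\min}^{-4}(QX)$, and of the expression in braces are at most constant
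multiples of
\[
N,\qquad N^{-2},\qquad
pN+p\|\epsilon_0\|^2+(\tr B)\,\epsilon_0^\T B\epsilon_0 .
\]
H\"older's inequality bounds the conditional mean of the product by the product
of these norms. Next, given $(R,S,Z)$, the mean of $\|\epsilon_0\|^2$ is
$\tau_0^2N(1+v)$, and that of $\epsilon_0^\T B\epsilon_0$ is
$\tau_0^2\tr(BV_0)\le\tau_0^2(\tr B+Nv)$. Using $\tr B\le\min(Nt,nk_1)$ from
Lemma~\ref{lem:T2}, we obtain
\begin{equation}\label{eq:tv}
\risk\lesssim\EE\Big[(1+t)^2\Big\{(1+v)\frac pN
+(t+v)\min\Big(t,\frac{nk}N\Big)\Big\}\Big].
\end{equation}

Now $t$ and $v$ are the averages of $b^2\|R\|^2\|Sz\|^2$ and
$\|\Sigma_0^{1/2}z\|^2$ over the $N$ rows $z^\T$ of $Z_1,\dots,Z_n$. By
\eqref{eq:G1}, the $L^4$ norms of $\|R\|^2$, $\|Sz\|^2$ and
$\|\Sigma_0^{1/2}z\|^2$ are at most constant multiples of $q/k$, $\sigma_Z^2q$
and $\nu$. For the second of these, apply \eqref{eq:G1} to $z^\T S^\T$ given
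$z$, and then to $z$. By independence of $R$ and Minkowski's inequality,
$\|t\|_{L^4}\lesssim\eta$ and $\|v\|_{L^4}\lesssim\nu$, where
$\eta=\sigma_Z^2q^2/k$. H\"older's inequality in \eqref{eq:tv} yields
\begin{equation}\label{eq:master}
\risk\lesssim(1+\eta)^2\Big\{(1+\nu)\frac pN+(\eta+\nu)\,\theta\Big\},
\qquad\theta=\min\Big(\eta,\frac{nk}N\Big).
\end{equation}

For (i), (A4) gives
$\eta=\rho kq^2/(q^3+m_{\max})\lesssim\rho\lesssim n^{-1/2}$. Since
$k^2\lesssim N$, it follows that
$\theta^3\le\eta^2nk/N\lesssim k/N\lesssim N^{-1/2}$, and \eqref{eq:master}
proves (i).

For (ii), the hypothesis says that $\nu\lesssim\eta$, so it suffices to bound
$\eta\theta$. Put $w=n\rho^3/N\lesssim1/N$. Since
$q^2m_{\max}^{1/3}\le q^3+m_{\max}$ and $m_{\max}\ge N/n$, we have
$\eta\le kw^{1/3}$. Thus
$(\eta\theta)^3\le k\eta^2\,(n\eta^3/N)\lesssim k^3w^{5/3}$, and
\[
\eta\theta\lesssim kw^{5/9}\le\frac{k^2}N+Nw^{10/9}
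\lesssim\frac pN+n\rho^3N^{-1/9}.
\]

Finally, for fixed $\delta$, write \eqref{eq:mean} as
\[
\{G+(\delta^2\Lambda)^{-1}\}(\bar\beta-\beta_0)
=X^\T C^{-1}\epsilon_0-(\delta^2\Lambda)^{-1}\beta_0 .
\]
The matrix on the left dominates $G$, so \eqref{eq:split} holds with $T_1$
replaced by the number $\|\beta_0\|^2/(a\delta^2)^2$. The same expectations
then give \eqref{eq:master} with $\|\beta_0\|^2/(N^2\delta^4)$ added inside the
braces. \qed

\subsection{Upper Bound for $T_1$}

\begin{lemma}\label{lem:T1}
For every $y$ and $X$, every $C\succeq I$, and every $\Lambda$ satisfying (A1),
\[
\EE(T_1\mid y,X,C,\Lambda)\le4\tau_0^2a^{-2}(p+2)(1+\|X\|^2),
\]
where the expectation is over the conditional posterior of $\delta$.
\end{lemma}

\begin{proof}
Write $\Lambda^{1/2}G\Lambda^{1/2}=U\diag(\mu_1,\dots,\mu_p)U^\T$ with $U$
orthogonal, so that $0\le\mu_j\le\|X\|^2/a$. Put
$\zeta=U^\T\Lambda^{1/2}X^\T C^{-1}y/\tau_0$. Under the prior,
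$\beta=\tau_0\delta\Lambda^{1/2}U\xi$ with $\xi\sim\Ncal(0,I_p)$, and the
likelihood is proportional to
$\prod_j\exp(\delta\zeta_j\xi_j-\delta^2\mu_j\xi_j^2/2)$. Integrating out $\xi$
gives the posterior density
\[
g(\delta)\propto\frac1{1+\delta^2}\prod_{j=1}^p(1+\delta^2\mu_j)^{-1/2}
\exp\Big\{\frac{\delta^2\zeta_j^2}{2(1+\delta^2\mu_j)}\Big\},\qquad\delta>0 .
\]
By \eqref{eq:mean},
$(I+\delta^2\Lambda^{1/2}G\Lambda^{1/2})\Lambda^{1/2}u=\tau_0U\zeta$, and hence
\[
\ell(\delta):=\sum_{j=1}^p\frac{\zeta_j^2}{(1+\delta^2\mu_j)^2}
=\frac{\|\Lambda^{1/2}u\|^2}{\tau_0^2}\ge\frac{aT_1}{\tau_0^2}.
\]

Let $s=\{a/(1+\|X\|^2)\}^{1/2}$. Each $\mu\in\{1,\mu_1,\dots,\mu_p\}$ satisfies
$s^2\mu\le1$. Therefore $1+(\delta+s)^2\mu\le3(1+\delta^2\mu)$, and
\[
\frac{(\delta+s)^2}{1+(\delta+s)^2\mu}-\frac{\delta^2}{1+\delta^2\mu}
=\frac{2\delta s+s^2}{\{1+(\delta+s)^2\mu\}(1+\delta^2\mu)}
\ge\frac{s^2}{3(1+\delta^2\mu)^2}.
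\]
Applying these two inequalities to the factors of $g$ gives
\[
e^{s^2\ell(\delta)/6}\,g(\delta)\le3^{(p+2)/2}\,g(\delta+s).
\]
The right side integrates over $\delta>0$ to at most $3^{(p+2)/2}$. By Jensen's
inequality, $\int\ell g\le3(\log3)(p+2)/s^2$. The lemma follows because
$3\log3<4$.
\end{proof}

\subsection{Upper Bound for $T_2$}

\begin{lemma}\label{lem:T2}
We have $0\preceq B\preceq I$ and $\tr B\le\min(Nt,nk_1)$. For every $\Gamma$
with $\|\Gamma\|\le b$,
\[
T_2\le2\|X^\T\epsilon_0\|^2+2\|B^{1/2}X\|^2\,\epsilon_0^\T B\epsilon_0,
\qquad s_{\min}(G)\ge\frac{s_{\min}^2(QX)}{1+2t}.
\]
\end{lemma}

\begin{proof}
An eigenvalue $h\ge0$ of $H$ corresponds to the eigenvalue
$h/(1+h)\le\min(h,1)$ of $B$, and $H$ has rank at most $nk_1$. This proves the
claims about $B$.

Since $\Gamma RR^\T\Gamma^\T\preceq b^2\|R\|^2I$, we have
$I\preceq C\preceq I+H$. Inversion reverses the Loewner order, so $D=I-C^{-1}$
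satisfies $0\preceq D\preceq B$. The bound on $T_2$ follows from
\[
\|X^\T C^{-1}\epsilon_0\|
\le\|X^\T\epsilon_0\|+\|D^{1/2}X\|\,\|D^{1/2}\epsilon_0\|
\le\|X^\T\epsilon_0\|+\|B^{1/2}X\|\,\|B^{1/2}\epsilon_0\|.
\]

The eigenvalues of $H$ are nonnegative with mean $t$, so the smallest
$\lceil N/2\rceil$ of them are at most $2t$. Thus
$C^{-1}\succeq(I+H)^{-1}\succeq Q^\T Q/(1+2t)$, which gives the bound on
$s_{\min}(G)$.
\end{proof}

\subsection{Auxiliary Results}

We used two standard facts about an $M\times d$ matrix $Y$ of independent
$\Ncal(0,1)$ entries. Both are recorded in Halko, Martinsson and Tropp (2011).
Fix $r\ge1$.

For a nonrandom matrix $A$, the inequality of Gordon (1985) gives
$\EE\|AY\|\le\|A\|_F+\sqrt d\,\|A\|$. By Gaussian concentration, $\|AY\|$
exceeds its mean by more than $x\|A\|$ with probability at most $e^{-x^2/2}$;
see their Propositions 10.1 and 10.3. Hence, with $c_r$ depending only on $r$,
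\begin{equation}\label{eq:G1}
(\EE\|AY\|^r)^{1/r}\le c_r\big(\|A\|_F+\sqrt d\,\|A\|\big).
\end{equation}

For $M\ge d\ge2$ and $j=M-d+1$, a bound of Chen and Dongarra (2005) gives
$\PP\{s_{\min}^{-1}(Y)\ge xe\sqrt M/j\}\le x^{-j}$ for $x\ge1$; see
Proposition A.3 of Halko et al. If $M\ge\max(2d,4r)$, then $j\ge M/2\ge2r$, and
integrating this tail gives
\begin{equation}\label{eq:G2}
\EE\,s_{\min}^{-r}(Y)\le2\,(2e)^rM^{-r/2}.
\end{equation}

\section{Necessity of the Two Corrections}

This section is not used in the proof of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:nec}
Each of the following occurs for some sequence of models satisfying (A1)--(A4)
and \eqref{eq:growth}.
\begin{enumerate}[label=(\alph*)]
\item $\Sigma_0=0$, and the inequality in \eqref{eq:sks} fails for every choice
of the implied constants.
\item $\nu$ is any prescribed sequence tending to infinity, and
$\liminf\risk>0$.
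\end{enumerate}
\end{proposition}

\begin{proof}
Take $\beta_0=0$, $k=k_1=k_2=1$, $Z_i=\sigma_Z\tilde Z_i$ with $\tilde Z_i$
standard Gaussian, and $\Sigma_0=\nu I_q/(q\sigma_Z^2)$. Fix $\nu$ and all the
dimensions, and let $\sigma_Z\to0$. The pair $(X,y)$ does not change, while
$C\to I$ for each $\Gamma$. The marginal likelihood of $\phi$ is positive,
continuous in $C$, and at most $(2\pi\tau_0^2)^{-N/2}$. By bounded convergence,
the posterior density of $\phi$ converges pointwise, as does $\bar\beta$.
Fatou's lemma gives $\liminf_{\sigma_Z\to0}\risk\ge\risk^0$, where $\risk^0$ is
the risk when $C$ is replaced by $I$. We have $\risk^0>0$ because
$X\bar\beta\ne0$ almost surely, and $\risk^0<\infty$ because
$\|X\bar\beta\|\le\|y\|$ when $C=I$.

For (a), take $\nu=0$ and $p=\lceil\sqrt N\rceil$. For each large $N$,
$\EE\{\kappa^4(X)\}$ is finite by \eqref{eq:G1} and \eqref{eq:G2}. We can thus
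choose $\sigma_Z>0$ so small that $n\rho^2\le1$, that $\risk\ge\risk^0/2$, and
that the bound in \eqref{eq:sks} with unit implied constants is at most
$\risk^0/N$.

For (b), take $p=\lceil N/\min(\nu,\sqrt N)\rceil$, so that \eqref{eq:growth}
holds and $\nu p\ge N$. Let $P$ be the orthogonal projection onto the column
space of $X$. When $C=I$, we have $P\epsilon_0=X\bar\beta+X(X^\T X)^{-1}u$, and
so
\[
\|X\bar\beta\|^2\ge\tfrac12\|P\epsilon_0\|^2-T_1/s_{\min}^2(X).
\]
Rotation invariance gives $\EE P=(p/N)I$, whence
$\EE\|P\epsilon_0\|^2=\tau_0^2p(1+\nu)$. The last term has mean $O(p)$ by
Lemma~\ref{lem:T1}, \eqref{eq:G1} and \eqref{eq:G2}. Thus
$\risk^0\ge\{\tau_0^2\nu/2-O(1)\}p/N\ge\tau_0^2/4$ for large $N$. Choose
$\sigma_Z>0$ so small that $n\rho^2\le1$ and $\risk\ge\risk^0/2$.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
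\setlength{\itemsep}{1pt}}
\item Carvalho, C. M., N. G. Polson, and J. G. Scott (2010). The horseshoe
estimator for sparse signals. \emph{Biometrika} 97, 465--480.
\item Chen, Z. and J. J. Dongarra (2005). Condition numbers of Gaussian random
matrices. \emph{SIAM Journal on Matrix Analysis and Applications} 27, 603--620.
\item CoMET (2026). CoMET: A compressed Bayesian mixed-effects model for
high-dimensional tensors. Preprint, arXiv:2602.19236.
\item Dalalyan, A. and A. B. Tsybakov (2008). Aggregation by exponential
weighting, sharp PAC-Bayesian bounds and sparsity. \emph{Machine Learning} 72,
39--61.
\item Fan, Y. and R. Li (2012). Variable selection in linear mixed effects
models. \emph{Annals of Statistics} 40, 2043--2068.
\item Gordon, Y. (1985). Some inequalities for Gaussian processes and
applications. \emph{Israel Journal of Mathematics} 50, 265--289.
\item Halko, N., P.-G. Martinsson, and J. A. Tropp (2011). Finding structure
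with randomness: Probabilistic algorithms for constructing approximate matrix
decompositions. \emph{SIAM Review} 53, 217--288. Numbering as in
arXiv:0909.4061.
\item Li, S., T. T. Cai, and H. Li (2022). Inference for high-dimensional linear
mixed-effects models: A quasi-likelihood approach. \emph{Journal of the American
Statistical Association} 117, 1835--1846.
\item Maruyama, Y. and T. Matsuda (2024). Minimaxity under the half-Cauchy
prior. arXiv:2406.08892.
\item Polson, N. G. and J. G. Scott (2012). On the half-Cauchy prior for a
global scale parameter. \emph{Bayesian Analysis} 7, 887--902.
\item Sarkar, P., K. Khare, and S. Srivastava (2026). Moment bounds for
condition numbers and singular values of high-dimensional Gaussian random
matrices: Applications and limitations. arXiv:2602.21487.
\item Sarkar, S., K. Khare, and S. Srivastava (2025). Bayesian compressed
mixed-effects models. arXiv:2507.16961.
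\end{list}

\end{document}
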